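# A Three-Halves Law for Black-Box Decomposition of Stochastic Programs with Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for two-stage stochastic programs save time by re-solving only some scenarios and reusing old dual information for the rest. We determine how much can be saved when scenarios are accessed through their values and subgradients. Consider a convex problem with $n$ first-stage variables, a feasible set of diameter $R$, subgradients bounded by $G$, and $N\ge n^{C_0}$ scenarios, where $C_0$ is an absolute constant. For $2\le K\le2\sqrt n$, we give a randomized algorithm that averages $O(K\log^2N)$ solves per scenario and, with probability at least $2/3$, has error $O(GR\sqrt n\log N/(NK^{3/2}))$. No smoothness or strong convexity is assumed. For $K$ up to order $\sqrt{n/\log N}$, we show that no randomized black-box method does better, up to logarithmic factors. Consequently, the number of solves needed for error $\varepsilon$ is $\widetilde\Theta(N+(Nn)^{1/3}(GR/\varepsilon)^{2/3})$ when $\varepsilon/(GR)$ lies between orders $n^{-1/4}N^{-1}\log N$ and $N^{-1/2}$. The same result holds for general finite sums of Lipschitz convex functions.

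## 1 Introduction

Our setting is the two-stage stochastic quadratic program

$$\min_{x\in\mathcal X}\ f(x):=\tfrac12x^\top Px+c^\top x+\sum_{\omega\in\Omega}p_\omega h(x,\omega), \tag{1a}$$

whose recourse function is

$$h(x,\omega):=\min\{\tfrac12y^\top Qy+d^\top y:\ Dy=\xi(\omega)-C(\omega)x,\ \underline y(\omega)\le y\le\bar y(\omega)\}. \tag{1b}$$

Here $P$ and $Q$ are positive semidefinite, $\mathcal X$ has dimension $n$ and diameter at most $R$, and $|\Omega|=N$. Write $f_\omega(x)=\frac12x^\top Px+c^\top x+h(x,\omega)$, and let $f^*$ be the optimal value.

Solving (1b) for one pair $(x,\omega)$ gives $f_\omega(x)$ and, through the dual solution, a subgradient $g_\omega(x)$. We call this operation a *solve* and assume $|g_\omega(x)|\le G$. A method is *black-box* if it learns about the second stage only through solves.

The L-shaped method [19] and its regularized version [17] make $N$ solves per iteration. Stochastic decomposition [8] and inexact bundle methods [16] replace many of them by stored dual information. Fadavi and Gangammanavar [7] develop this idea for (1). They solve a random fraction of the scenarios in each iteration and prove asymptotic convergence. Their experiments favor fractions of five to ten percent, and they leave convergence rates open. This raises the question of how many solves a given accuracy actually requires.

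The best published general bounds that we know in this model are $O((GR/\varepsilon)^2)$ for stochastic approximation and $O(Nn\log(GR/\varepsilon))$ for the center-of-gravity method [15]. The second can be improved when each $f_\omega$ depends on few variables [6]. With the stronger proximal oracle, Woodworth and Srebro [20] obtain $\widetilde O(N+\sqrt N\,GR/\varepsilon)$. Their matching lower bound needs a dimension that grows with $N$, so it does not settle the case of many scenarios and few first-stage variables.

Several ingredients below come from earlier work:

- variance reduction with reference gradients [9], and geometrically distributed inner loops [12];
- momentum applied around such loops [1, 2];
- optimization through log-concave measures [10];
- absolute-value offsets in regret bounds of order $\sqrt n$, which appear in recent work of Sakaue [18];
- Bernstein's inequality applied to linearization errors [5].

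Our lower bound combines the chains of [20] with a polyhedral version of the wall function of Bubeck et al. [4].

### 1.1 Contributions

Assume that $N\ge n^{C_0}$. Our first contribution is an algorithm whose error after $\widetilde O(K)$ solves per scenario is

$$\widetilde O\Big(\frac{GR\sqrt n}{N\,K^{3/2}}\Big),\qquad 2\le K\le2\sqrt n \tag{2}$$

(Theorem 3.4). A tilde hides powers of $\log N$, and solves per scenario are always counted on average. For example, error $GR/N$ takes $\widetilde O(n^{1/3})$ solves per scenario. The bounds above give $O(N)$, $\widetilde O(n)$ and, with proximal steps, $\widetilde O(\sqrt N)$.

The main difficulty is to obtain the exponent $3/2$, which requires momentum on a nonsmooth sum. We replace the proximal master problem by a log-concave measure and test every scenario at a few points drawn from it. A later cut that is steep relative to these tests must lie far below its scenario's value at the incumbent. This gap pays for the variance of the cut, even after momentum has moved the measure far away.

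Secondly, we prove that (2) is optimal up to logarithmic factors among randomized black-box methods, for $K$ up to order $\sqrt{n/\log N}$ (Theorem 4.1). This determines the number of solves over the range of accuracies in Corollary 4.2.

These results count solves only. The exponent $C_0$ and the numerical constants are large, and we make no claim of practical efficiency.

### 1.2 Organization

Section 2 establishes the properties of log-concave measures that we need. Section 3 presents the algorithm and its rate, and Section 4 presents the lower bound. Section 5 lists the remaining questions. Proofs not given in the text appear in Appendix A.

## 2 Properties of Gibbs Measures

In Sections 2 and 3 we rescale so that $G=R=1$ and work in the affine hull of $\mathcal X$. The symbol $|\cdot|$ denotes the Euclidean norm, and $O(\cdot)$ hides absolute constants. The cut at $x$ and its linearization error are

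$$\ell_\omega(u;x)=f_\omega(x)+\langle g_\omega(x),u-x\rangle,\qquad e_\omega(u;x)=f_\omega(u)-\ell_\omega(u;x)\ge0.$$

We write $g,\ell,e$ for the averages with weights $p_\omega$.

Let $\mu$ have a log-concave density on a convex body $\mathcal Y\subseteq\mathcal X$, with mean $m$ and covariance $\Sigma$. Define

$$\|v\|_\mu=(v^\top\Sigma v)^{1/2},\qquad \operatorname{dist}_\mu(x)=\big((x-m)^\top\Sigma^{-1}(x-m)\big)^{1/2}.$$

We call $\mu$ a *$\sigma$-measure* if its density on $\mathcal Y$ is proportional to $\exp(-U)$ with $U-\frac\sigma2|\cdot|^2$ convex. Thus $\sigma$ plays the role of a proximal parameter. A *$\kappa$-estimate* of $\mu$ is a pair $(\hat m,\hat\Sigma)$ with $\operatorname{dist}_\mu(\hat m)\le\kappa$ and $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Relative entropy is denoted by $\mathrm{KL}$.

### 2.1 Means and Covariances

We use four known facts.

**(F1)** A real log-concave variable $Z$ with mean zero and variance one has density at most one. It satisfies $\mathbb P(Z\ge0)\ge1/\mathrm e$ and $\mathbb P(|Z|>t)\le\mathrm e^{1-t}$ [14, Section 5]. Hence $\mathbb P(Z\ge1/6)\ge1/5$ and $\mathbb E|Z|^j\le\mathrm e\,j!$.

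**(F2)** A $\sigma$-measure has $\Sigma\preceq I/\sigma$ [3].

**(F3)** If $\mu$ is uniform on $\mathcal Y$, then $\operatorname{dist}_\mu\le n+1$ on $\mathcal Y$ [11].

**(F4)** Suppose that $\mathcal Y$ has a separation oracle and contains a translate of $N^{-1}\mathcal X$. Let $U$ be a known convex function with oscillation $N^{O(1)}$ on $\mathcal X$. The density proportional to $\exp(-U)$ on $\mathcal Y$ can be sampled, with total variation error any fixed inverse power of $N$, using $\operatorname{poly}(n,\log N)$ oracle calls [13, 14].

To start the sampler in (F4), round $\mathcal X$ by an affine map and find a ball in $\mathcal Y$ by the ellipsoid method. The empirical moments of $\operatorname{poly}(n,1/\kappa,\log N)$ samples then give a $\kappa$-estimate with probability at least $1-N^{-5}$.

**Proposition 2.1.** *Let $\mu$ be log-concave on $\mathcal Y$.*

*(a) Every affine function $a$ satisfies $\mathbb E_\mu|a|\ge\|\nabla a\|_\mu/30$.*

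*(b) If $\operatorname{dist}_\mu(x)\le1/30$, then $x$ is the mean of a probability measure $\nu\le2\mu$. In particular, $x\in\mathcal Y$.*

*(c) If $f\le f^*+H$ on $\mathcal Y$ and $\operatorname{dist}_\mu(x)\le1/60$, then $\|g(x)\|_\mu\le60H$.*

*(d) If $\mu$ is a $\sigma$-measure, then for every vector $v$ and every probability measure $\nu$ with mean $u$,*

$$\log\mathbb E_{X\sim\mu}\exp\langle v,X-m\rangle\le\frac{|v|^2}{2\sigma},\qquad \mathrm{KL}(\nu\|\mu)\ge\frac\sigma2|u-m|^2.$$

### 2.2 Updating with a Block of Cuts

Estimating a measure will itself require solves. We therefore collect cuts in blocks and use one estimate for a whole block.

Fix a $\kappa$-estimate of $\mu$ with $\kappa\le10^{-5}$, and put $|v|_*=(v^\top\hat\Sigma v)^{1/2}$. A *block* consists of vectors $v_1,\dots,v_T$, affine functions $a_1,\dots,a_T$, and a step size $\gamma>0$. We allow $T=0$. Set

$$r_t=\gamma|\nabla a_t|_*,\qquad \theta_t=\sum_{s\le t}v_s,\qquad \chi_t=|\theta_t|_*^2+\sum_{s\le t}r_s^2,$$

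and

$$x^t=\hat m-48\,\hat\Sigma\theta_{t-1},\qquad V(u)=\sum_{t=1}^T\Big(\langle v_t,u-x^t\rangle+1200\,\gamma r_t|a_t(u)|\Big). \tag{3}$$

*Closing* the block replaces $\mu$ by $\mu^+\propto\exp(-V)\mu$. Since $V$ is convex, this preserves the class of $\sigma$-measures.

**Lemma 2.2.** *Suppose that $|v_t|_*,r_t\le10^{-5}$ for all $t$, and that $\chi_t<\kappa^2$ for $t<T$. Then $\operatorname{dist}_\mu(x^t)\le70\kappa$ for $t\le T$, and*

$$\log\mathbb E_\mu\exp(-V)\le\frac{\kappa^2}2-\chi_T+\sum_{t=1}^T\big(24|v_t|_*^2-25r_t^2\big). \tag{4}$$

*If also $\chi_T<\kappa^2$, then $\operatorname{dist}_{\mu^+}(x^{T+1})\le80\kappa$.*

## 3 An Accelerated Inexact Algorithm

Our assumptions are as follows.

**(A1)** The set $\mathcal X$ is known, compact and convex, with dimension $n\ge1$ and diameter at most $R$.

**(A2)** Each $f_\omega$ is finite and convex on $\mathcal X$.

**(A3)** A solve at $(x,\omega)\in\mathcal X\times\Omega$ returns $f_\omega(x)$ and a subgradient $g_\omega(x)$, chosen by a fixed rule, with $|g_\omega(x)|\le G$.

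**(A4)** The probabilities $p_\omega>0$ are known, and $N\ge\max\{2,n^{C_0}\}$ for a sufficiently large absolute constant $C_0$.

We do not use the quadratic form of (1b). By (A4), any fixed polynomial in $n$ and $\log N$ that occurs below is $O(N^{0.01})$. We may assume that $N$ exceeds an absolute constant, since otherwise Theorem 3.4 is trivial.

Given an integer $2\le K\le2\sqrt n$, set

$$\eta=\frac1K,\qquad\sigma=nK,\qquad\kappa=\frac{10^{-5}}{\sqrt\sigma},\qquad H=N^{-0.6},$$

$$J=\lceil2K\ln N\rceil,\qquad\gamma_k=10^{-6}\sqrt\sigma\,(1-\eta)^{J-k}\quad(0\le k\le J).$$

The algorithm maintains an incumbent $w^k$, a momentum vector $z^k$, and a $\sigma$-measure $\mu^k$ whose mean is close to $w^k$.

**Algorithm 1** Accelerated inexact decomposition

1. *Initialization:* construct $\mathcal Y,\mu^0,w^0$ as in Lemma 3.1, and set $z^0=0$.
2. **For** $k=1,\dots,J$:
   - *Incumbent cuts:* solve all scenarios at $w^{k-1}$.
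   - *Screening:* compute probabilities $q$ from $(\mu^{k-1},w^{k-1})$ by (5).
   - *Momentum:* set $\mu'\propto\exp(\sigma\langle z^{k-1},\cdot\rangle)\,\mu^{k-1}$.
   - *Incumbent update:* obtain $(\mu^k,w^k)$ from Algorithm 2 with input $(\mu',w^{k-1},q,\gamma_k)$.
   - Set $z^k=(1-\eta)(w^k-w^{k-1})$.
3. **Return** $w^J$.

### 3.1 Localization and Initialization

We first restrict the measures to a set on which $f$ is moderately close to optimal. This set is described by a small sample of scenarios.

**Lemma 3.1.** *With $O(N)$ solves and probability $1-O(1/N)$, one can construct the following.*

*(a) A convex body $\mathcal Y$ with*

$$\{x\in\mathcal X:f(x)\le f^*+1/N\}\subseteq\mathcal Y\subseteq\{x\in\mathcal X:f(x)\le f^*+H\},$$

*together with a separation oracle that costs $O(N^{0.9})$ solves per call.*

*(b) A point $\bar w\in\mathcal X$ and a point $w^0$ with $|w^0-\bar w|\le\eta$ and $\operatorname{dist}_{\mu^0}(w^0)\le\kappa$, where $\mu^0\propto\exp(-\frac\sigma2|\cdot-\bar w|^2)$ on $\mathcal Y$.*

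### 3.2 Screening-based Inexact Procedure

Given $(\mu,w)$, draw $\lceil40\ln N\rceil$ independent points $X_l$ from $\mu$ and solve all scenarios at these points. Define

$$s_\omega=H+\max_le_\omega(X_l;w),\qquad S=\sum_\omega p_\omega s_\omega,\qquad q_\omega=\frac{p_\omega}2\Big(1+\frac{s_\omega}S\Big). \tag{5}$$

Then $p_\omega/q_\omega\le2$ and $s_\omega p_\omega/q_\omega\le2S$. A new solve at $(x,\omega)$ gives the following weighted correction to the stored cut:

$$a=\frac{p_\omega}{q_\omega}\big(\ell_\omega(\cdot\,;x)-\ell_\omega(\cdot\,;w)\big). \tag{6}$$

**Lemma 3.2.** *Let $\mu$ be log-concave on $\mathcal Y$, with $\operatorname{dist}_\mu(w)\le80\kappa$. With probability at least $1-N^{-5}$,*

$$\mu\{e_\omega(\cdot\,;w)>s_\omega\}\le\tfrac16\ \text{ for all }\omega,\qquad S=O(H\log^2N). \tag{7}$$

*Suppose that (7) holds and that $\nu\le2\mu$ is a probability measure with mean $w$. Then every correction (6), for every $x\in\mathcal X$, satisfies*

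$$\mathbb E_\nu|a|\le18|a(w)|+34S. \tag{8}$$

Inequality (8) holds however far $x$ is from the tested points. This is why one screening serves for a whole iteration.

**Algorithm 2** Inexact procedure for updating the incumbent

**Input:** $(\mu,w,q,\gamma)$ and the stored cuts at $w$.

1. Compute a $\kappa$-estimate of $\mu$. Open an empty block and set $t=1$.
2. Compute the candidate $x^t$ from (3).
3. With probability $1/(N+1)$, close the block and **return** $(\mu,x^t)$.
4. Draw $\omega\sim q$ and solve it at $x^t$. Append $a_t$, given by (6), and $v_t=\gamma(g(w)+\nabla a_t)$ to the block.
5. If $\chi_t\ge\kappa^2$, close the block and go to Step 1. Otherwise increase $t$ by one and go to Step 2.

We have $|\nabla a_t|\le4$, $|v_t|\le5\gamma$ and $\hat\Sigma\preceq2I/\sigma$. Hence every block satisfies the hypotheses of Lemma 2.2. As long as the estimates are correct, all candidates lie in $\mathcal Y$, and

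$$\operatorname{dist}_{\mu^k}(w^k)\le80\kappa,\qquad |w^k-m(\mu^k)|\le1/\sigma. \tag{9}$$

### 3.3 Convergence Rate

Condition on the success of Lemma 3.1. We first analyze a *corrected run*, in which the subroutines never fail. A failed estimate is replaced by the exact moments. A screening that violates (7) is replaced by $s_\omega=H+6\,\mathbb E_\mu e_\omega(\cdot\,;w)$, which satisfies (7) by Markov's inequality and Proposition 2.1(c).

Let $x^*$ be optimal. Let $\nu^\circ$ be uniform on $x^*+N^{-2}(\mathcal X-x^*)\subseteq\mathcal Y$, and let $x^\circ$ be its mean. Then $f(x^\circ)\le f^*+N^{-2}$. Define

$$\Gamma_k=\mathrm{KL}(\nu^\circ\|\mu^k)-\frac\sigma2|w^k-x^\circ|^2.$$

Proposition 2.1(d) and (9) give $\Gamma_k\ge-1$. Write $b_k=N\gamma_k$, and let $M_k$ be the number of blocks in iteration $k$.

**Lemma 3.3.** *In the corrected run, abbreviate $w=w^{k-1}$, $z=z^{k-1}$ and $w^+=w^k$. Conditionally on the first $k-1$ iterations,*

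$$b_k\mathbb E[f(w^+)-f(w)]+\frac{\kappa^2}2\mathbb EM_k\le\frac\sigma2\mathbb E\big[|z|^2-|w^+-w|^2\big]+O(1), \tag{10}$$

*and*

$$\begin{aligned}&b_k\mathbb E\big[f(w^+)-f(x^\circ)+\tfrac34e(x^\circ;w^+)-\tfrac14e(x^\circ;w)\big]\\&\qquad\le\frac\sigma2\mathbb E\big[|w+z-x^\circ|^2-|w^+-x^\circ|^2\big]+\Gamma_{k-1}-\mathbb E\Gamma_k+O(1).\end{aligned} \tag{11}$$

*Proof.* Fix a probability measure $\nu$ with mean $u$ and $\mathrm{KL}(\nu\|\mu^{k-1})<\infty$. We track its relative entropy through the iteration.

By Proposition 2.1(d) and (9), the momentum step increases it by at most

$$\sigma\langle z,m(\mu^{k-1})-u\rangle+\frac\sigma2|z|^2\le\frac\sigma2\big(|w+z-u|^2-|w-u|^2\big)+1.$$

Closing a block changes it by exactly $\mathbb E_\nu V+\log\mathbb E_\mu\exp(-V)$. Every block except the last has $\chi_T\ge\kappa^2$. Number the steps consecutively across blocks. By (4), the total change in Algorithm 2 is at most

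$$\kappa^2-\frac{\kappa^2}2M_k+\sum_t\Big(\langle v_t,u-x^t\rangle+1200\gamma_kr_t\mathbb E_\nu|a_t|+24|v_t|_*^2-25r_t^2\Big).$$

Let $\mathbb E_t$ denote expectation over the scenario drawn at step $t$. We have $\mathbb E_tv_t=\gamma_kg(x^t)$, so

$$\mathbb E_t\langle v_t,u-x^t\rangle=\gamma_k\big(f(u)-f(x^t)-e(u;x^t)\big).$$

The variance of $v_t$ equals that of $\gamma_k\nabla a_t$. Proposition 2.1(c) therefore gives

$$\mathbb E_t|v_t|_*^2\le\mathbb E_tr_t^2+O(\gamma_k^2H^2).$$

The number $\tau$ of steps can be drawn in advance, independently of everything else. It satisfies $\mathbb P(\tau>t)=N\,\mathbb P(\tau=t)$, and $w^+=x^{\tau+1}$. Thus, for every bounded function $\psi$,

$$\mathbb E\sum_{t=1}^\tau\psi(x^t)=N\,\mathbb E\psi(w^+). \tag{12}$$

Moreover, $N\gamma_k^2(H^2+S^2)=O(\sigma N^{-0.2}\log^4N)=O(1)$. Combining these observations,

$$\begin{aligned}\mathbb E\,\mathrm{KL}(\nu\|\mu^k)-\mathrm{KL}(\nu\|\mu^{k-1})\le{}&\frac\sigma2\big(|w+z-u|^2-|w-u|^2\big)\\&+b_k\mathbb E\big[f(u)-f(w^+)-e(u;w^+)\big]\\&+A(\nu)-\frac{\kappa^2}2\mathbb EM_k+O(1),\end{aligned} \tag{13}$$

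where $A(\nu)=\mathbb E\sum_t(1200\gamma_kr_t\mathbb E_\nu|a_t|-r_t^2)$.

For (10), use Proposition 2.1(b) to choose $\nu\le2\mu^{k-1}$ with mean $w$. By (8), the bound $r_t\le10^{-5}$, and completing the square in $r_t$,

$$1200\gamma_kr_t\mathbb E_\nu|a_t|-r_t^2\le\gamma_k|a_t(w)|+O(\gamma_k^2S^2).$$

Since $\mathbb E_t|a_t(w)|=e(w;x^t)$, identity (12) yields $A(\nu)\le b_k\mathbb Ee(w;w^+)+O(1)$. This cancels the linearization error in (13). We also have $\mathrm{KL}(\nu\|\mu^{k-1})\le\ln2$, while Proposition 2.1(d) and (9) give $\mathrm{KL}(\nu\|\mu^k)\ge\frac\sigma2|w^+-w|^2-1$. This proves (10).

For (11), take $\nu=\nu^\circ$. We have

$$\mathbb E_{\nu^\circ}|a_t|\le|a_t(x^\circ)|+4N^{-2},\qquad\mathbb E_t|a_t(x^\circ)|\le e(x^\circ;w)+e(x^\circ;x^t).$$

Since $1200r_t\le1/4$ and $b_k\le N^2$,

$$A(\nu^\circ)\le\tfrac14b_k\mathbb E\big[e(x^\circ;w)+e(x^\circ;w^+)\big]+O(1).$$

Substituting into (13) and using the definition of $\Gamma_k$ proves (11). □

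Inequalities (10) and (11) have the form used to analyze accelerated methods for smooth functions. They lead to the main result.

**Theorem 3.4.** *There is an absolute constant $C_1$ with the following property. Under (A1)–(A4), let $2\le K\le2\sqrt n$ be an integer, and abort Algorithm 1 if it would exceed $C_1NK\ln^2N$ solves. With probability at least $2/3$, it finishes and*

$$f(w^J)-f^*\le C_1\frac{GR\sqrt n\,\ln N}{N\,K^{3/2}}.$$

*Proof.* Consider the corrected run without a limit on solves, and define

$$\Psi_k=b_k\big(f(w^k)-f(x^\circ)\big)+\frac{\eta b_k}2e(x^\circ;w^k)+\frac\sigma2\big|z^k+\eta(w^k-x^\circ)\big|^2+\eta\Gamma_k.$$

Add $1-\eta$ times (10) to $\eta$ times (11). The quadratic terms combine to

$$\frac\sigma2\Big(|z+\eta(w-x^\circ)|^2-|w^+-w+\eta(w-x^\circ)|^2\Big),$$

and $w^+-w+\eta(w-x^\circ)=z^k+\eta(w^k-x^\circ)$. Also $(1-\eta)b_k=b_{k-1}$ and $b_k/4\le b_{k-1}/2$. It follows that

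$$\mathbb E\Psi_k+\frac{\kappa^2}4\mathbb EM_k\le\mathbb E\Psi_{k-1}+O(1). \tag{14}$$

The normalizing constant of $\mu^0$ is at most $\operatorname{vol}\mathcal X$. Hence

$$\mathrm{KL}(\nu^\circ\|\mu^0)\le2n\ln N+\frac\sigma2|x^\circ-\bar w|^2+1.$$

Since $|w^0-\bar w|\le\eta$ and $\sigma\eta=n$, we get $\Gamma_0=O(n\log N)$. Together with $b_0\le1$ and $z^0=0$, this gives $\Psi_0=O((n/K)\log N)$.

Because $K\le2\sqrt n$, we also have $J=O((n/K)\log N)$. Summing (14) and using $\Gamma_J\ge-1$ yields

$$b_J\,\mathbb E[f(w^J)-f^*]+\frac{\kappa^2}4\mathbb E\sum_kM_k=O\Big(\frac nK\log N\Big). \tag{15}$$

As $b_J=10^{-6}N\sqrt{nK}$, the expected error has the stated order.

We now count solves. Incumbent cuts, screening and Step 4 of Algorithm 2 use $O(JN\log N)$ solves in expectation. By (15), the expected number of estimates and screening samples is $\operatorname{poly}(n,\log N)$. We charge each of them $N^{0.9}\operatorname{poly}(n,\log N)$ solves, for an expected total of $O(N)$.

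This charge is valid by (F4) and Lemma 3.1 until the limit on solves is reached. Indeed, fewer than $N^2$ steps have been taken by then, so every potential has oscillation $N^{O(1)}$.

For large $C_1$, Markov's inequality shows that the error bound and the limit on solves each fail with probability at most $1/10$. There are $O(N^2)$ subroutine calls before the limit, each failing with probability at most $N^{-5}$. The actual and corrected runs therefore agree up to the limit except with probability $O(1/N)$, including the failure of Lemma 3.1. □

*Remark 3.1.* Up to logarithms, the error in this proof is $(\sigma/K^2+n/K)/(N\sqrt\sigma)$. Momentum makes the proximal term decay like $K^{-2}$, while the entropy term decays like $K^{-1}$. Balancing the two gives $\sigma=nK$ and the exponent $3/2$.

## 4 A Matching Lower Bound

We now show that this exponent cannot be improved. A method may choose scenarios and points adaptively, use randomness, and perform unlimited computation between solves.

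**Theorem 4.1.** *There is an absolute constant $c_1>0$ with the following property. Let $N\ge n^2\ge4$, and let $K$ be an integer with $1\le K\le c_1\sqrt{n/\ln N}$. For every black-box method making at most $NK/16$ solves, there is an instance satisfying (A1)–(A3) on which its output $\hat x$ has*

$$f(\hat x)-f^*\ge c_1\frac{GR\sqrt n}{N\,K^{3/2}\sqrt{\ln N}}$$

*with probability at least $0.4$. In this instance $\mathcal X$ is a ball, the scenarios are equiprobable, $P=0$, $Q=0$, and only $\xi$ depends on $\omega$.*

The instance hides many chains of affine pieces among the scenarios. A wall function shared by all scenarios conceals each piece until its predecessor has been found. Each link then takes order $N$ solves to find.

**Corollary 4.2.** *There is an absolute constant $c_2>0$ such that, under (A1)–(A4) and for*

$$\frac{C_1\ln N}{n^{1/4}N}\le\frac\varepsilon{GR}\le\frac{c_2}{\sqrt N},$$

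*the worst-case number of solves that a black-box method needs to reach error $\varepsilon$ with probability $2/3$ is*

$$\widetilde\Theta\Big(N+(Nn)^{1/3}\Big(\frac{GR}\varepsilon\Big)^{2/3}\Big).$$

*Remark 4.1.* Per scenario, the second term equals $n^{1/3}(GR/(N\varepsilon))^{2/3}$. This is the number of parallel rounds that the method of [4] uses to minimize a single Lipschitz function to the larger error $N\varepsilon$.

*Remark 4.2.* The second-stage programs in Theorem 4.1 may have exponential size, and their data are hidden from the method. The theorem does not constrain methods that inspect those data, as the argmax and partition steps of [7] do. The upper bound needs no such access.

## 5 Conclusions

When $N\ge n^{C_0}$, the best black-box error after $K$ solves per scenario has order $GR\sqrt n/(NK^{3/2})$, up to logarithmic factors in the error and in $K$. The two bounds match for $K$ up to order $\sqrt{n/\log N}$. The rate is attained by reusing incumbent cuts and sampling scenarios, combined with screening and momentum.

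We have not determined the complexity for smaller $N$, or for accuracies outside the range of Corollary 4.2. The algorithm also does not certify its optimality gap. It would be valuable to obtain the same rate with an ordinary convex master problem, and to learn whether sharing active sets across scenarios can improve on it.

## A Omitted Proofs

**Proof of Proposition 2.1.** Constant functions $a$ are trivial, so assume $\nabla a\ne0$. By (F1), the event $\mathcal E=\{a\ge a(m)+\|\nabla a\|_\mu/6\}$ has probability at least $1/5$. Replacing $a$ by $-a$ when $a(m)<0$ proves (a).

For (b), the means of probability measures $\nu\le2\mu$ form a compact convex subset of $\mathcal Y$. The density $1+\mathbf 1_{\mathcal E}-\mu(\mathcal E)$ relative to $\mu$ is admissible, and it increases the mean of $a$ by at least $\|\nabla a\|_\mu/30$. Comparing support functions proves (b).

For (c), assume $g(x)\ne0$. By (b), the point $x+\Sigma g(x)/(60\|g(x)\|_\mu)$ lies in $\mathcal Y$. Its objective value exceeds $f(x)$ by at least $\|g(x)\|_\mu/60$ and by at most $H$.

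For (d), every exponential tilt of $\mu$ is a $\sigma$-measure. By (F2), the Hessian of the logarithmic moment generating function is therefore at most $I/\sigma$, which gives the first inequality. The variational formula for relative entropy gives $\mathrm{KL}(\nu\|\mu)\ge\langle v,u-m\rangle-|v|^2/(2\sigma)$. Take $v=\sigma(u-m)$. □

**Proof of Lemma 2.2.** Whenever $\chi_{t-1}<\kappa^2$,

$$\operatorname{dist}_\mu(x^t)\le\kappa+48\sqrt2\,|\theta_{t-1}|_*\le70\kappa.$$

Write $\theta=\theta_T$ and $\rho=\sum_tr_t^2$. The hypotheses give $|\theta|_*\le2\cdot10^{-5}$ and $\rho\le2\cdot10^{-10}$. Expanding $|\theta|_*^2$,

$$\sum_t\langle v_t,u-x^t\rangle=\langle\theta,u-\hat m\rangle+24\Big(|\theta|_*^2-\sum_t|v_t|_*^2\Big).$$

By Proposition 2.1(a) and $1200/(30\sqrt2)>28$,

$$\mathbb E_\mu V\ge-\sqrt2\,\kappa|\theta|_*+24|\theta|_*^2-24\sum_t|v_t|_*^2+28\rho. \tag{16}$$

Let $\tilde V=V-\mathbb E_\mu V$ and $s=\sqrt2(|\theta|_*+2400\rho)\le1/4$. The $L^j$ norm of $|a|-\mathbb E_\mu|a|$ is at most twice that of $a-a(m)$. Thus (F1) and Minkowski's inequality give $\mathbb E_\mu|\tilde V|^j\le\mathrm e\,j!\,s^j$. Summing the exponential series,

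$$\mathbb E_\mu\exp(-\lambda\tilde V)\le1+2\mathrm e\lambda^2s^2\qquad(\lambda=1,2). \tag{17}$$

The bound on $\rho$ gives $2\mathrm es^2\le22|\theta|_*^2+\rho$. Also $\sqrt2\kappa|\theta|_*\le\kappa^2/2+|\theta|_*^2$. Combining these with (16) and (17),

$$\log\mathbb E_\mu\exp(-V)\le\frac{\kappa^2}2-|\theta|_*^2+24\sum_t|v_t|_*^2-27\rho.$$

This implies (4).

If $\chi_T<\kappa^2$, then $s\le1.5\kappa$. Jensen's inequality and (17) give $\mathbb E_\mu(d\mu^+/d\mu-1)^2\le8\mathrm es^2\le49\kappa^2$. Let $Z$ be an affine function with mean zero and variance one under $\mu$. By Cauchy–Schwarz and (F1),

$$|\mathbb E_{\mu^+}Z|\le7\kappa,\qquad|\mathbb E_{\mu^+}Z^2-1|\le57\kappa.$$

Its standard deviation under $\mu^+$ is therefore at least $0.99$. Hence $\operatorname{dist}_{\mu^+}(x^{T+1})\le77\kappa/0.99\le80\kappa$. □

**Proof of Lemma 3.1.** (a) Start from $\mathcal Y_0=\mathcal X$, and put $H_0=1$, $H_1=N^{-0.4}$ and $H_2=N^{-0.6}$. For $j=0,1$, suppose that $\mathcal Y_j$ contains $\{f\le f^*+1/N\}$ and that $f\le f^*+H_j$ on $\mathcal Y_j$. Then $\mathcal Y_j$ contains $x^*+N^{-1}(\mathcal X-x^*)$, so (F4) applies.

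Let $x$ be the estimated mean of the uniform measure on $\mathcal Y_j$, and solve all scenarios at $x$. By Proposition 2.1(c) and (F3),

$$e(u;x)\le H_j+60(n+2)H_j\qquad(u\in\mathcal Y_j).$$

Draw $L=\lceil N^{0.9}\rceil$ independent scenarios $\omega_l$ from $p$, and define the convex function

$$\hat f(u)=\ell(u;x)+\frac1L\sum_{l=1}^Le_{\omega_l}(u;x).$$

Each summand lies in $[0,2]$, is 2-Lipschitz, and has variance at most $2e(u;x)$. Apply Bernstein's inequality on a $1/N$-net of $\mathcal Y_j$ of size at most $(3N)^n$. With probability at least $1-1/N$,

$$\sup_{\mathcal Y_j}|\hat f-f|=O\Big(n\sqrt{\frac{H_j\log N}L}+\frac{n\log N}L\Big).$$

By (A4), this is at most $\Delta:=H_{j+1}/6$.

Use the ellipsoid method to find $\tilde x\in\mathcal Y_j$ that minimizes $\hat f$ to within $\Delta$. Set

$$\mathcal Y_{j+1}=\{u\in\mathcal Y_j:\hat f(u)\le\hat f(\tilde x)+3\Delta\}.$$

We have $f^*-\Delta\le\hat f(\tilde x)\le f^*+2\Delta$. Thus $\mathcal Y_{j+1}$ contains every point of $\mathcal Y_j$ with $f\le f^*+\Delta$, and $f\le f^*+6\Delta$ on $\mathcal Y_{j+1}$.

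Take $\mathcal Y=\mathcal Y_2$. A separation call costs at most $2L$ solves, and the construction costs $2N+L\operatorname{poly}(n,\log N)=O(N)$.

(b) For $\bar w\in\mathcal X$, let

$$Z(\bar w)=\int_{\mathcal Y}\exp\big(-\tfrac\sigma2|u-\bar w|^2\big)\,du.$$

Starting anywhere in $\mathcal X$, compute a $\kappa$-estimate of the corresponding measure. If $|\hat m-\bar w|\le\eta$, stop with $w^0=\hat m$. Otherwise replace $\bar w$ by $\hat m$ and repeat.

We have $|\hat m-m|\le\kappa/\sqrt\sigma\le\eta/4$. At each replacement, Jensen's inequality gives

$$\log Z(\hat m)-\log Z(\bar w)\ge\frac\sigma2\big(|m-\bar w|^2-|m-\hat m|^2\big)\ge\frac{\sigma\eta^2}4.$$

The oscillation of $\log Z$ on $\mathcal X$ is at most $\sigma/2$. Hence there are at most $2K^2$ replacements, and they cost $O(N)$ solves. □

**Proof of Lemma 3.2.** Let $t_\omega$ be the least $t$ with $\mu\{e_\omega(\cdot\,;w)>t\}\le1/6$. Each sample has $e_\omega(X_l;w)\ge t_\omega$ with probability at least $1/6$. The first part of (7) therefore fails with probability at most $N(5/6)^{40\ln N}\le N^{-6}$.

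Next, $e(X_l;w)\le H+|\langle g(w),X_l-w\rangle|$. By Proposition 2.1(c) and (F1), this is $O(H\log N)$ for all $l$, except with probability $N^{-6}$. Since $S\le H+\sum_le(X_l;w)$, the second part of (7) follows. The sampling error in (F4) can be made smaller than these probabilities.

For (8), we may assume $\nabla a\ne0$. We have $a\le(p_\omega/q_\omega)e_\omega(\cdot\,;w)$, so (7) gives $\mu\{a>2S\}\le1/6$. By (F1), this forces

$$a(m)+\|\nabla a\|_\mu/6\le2S.$$

Since $|a(m)-a(w)|\le80\kappa\|\nabla a\|_\mu\le\|\nabla a\|_\mu/12$, we obtain $\|\nabla a\|_\mu\le24S+12|a(w)|$.

Under $\nu$, the function $a$ has mean $a(w)$ and variance at most $2\|\nabla a\|_\mu^2$. Hence $\mathbb E_\nu|a|\le|a(w)|+\sqrt2\|\nabla a\|_\mu$, which gives (8). □

**Proof of Theorem 4.1.** We construct a random instance that is hard for every fixed choice of the method's random bits. Averaging then gives a fixed hard instance, and rescaling gives any $G$ and $R$.

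*Construction.* Put

$$\alpha=\frac1{12K},\qquad n_0=K+\lceil3000K^2\ln N\rceil,\qquad B=\lfloor n/n_0\rfloor.$$

For small $c_1$ we have $B\ge1$. Split the variables into $B$ groups of size $n_0$, ignoring the remainder. Let $\mathcal X$ be the ball of radius $\sqrt{BK}$ centered at the origin.

Fix a symmetric polytope $\mathcal B\subset\mathbb R^{n_0}$ between the balls of radii $1/2$ and $1$. Its support function $\varrho$ satisfies $|v|/2\le\varrho(v)\le|v|$.

In each group, independently, choose uniformly random orthonormal vectors $u_1,\dots,u_K$. Write $\bar u_j=u_1+\dots+u_j$, with $\bar u_0=0$. For the variables $x$ of that group and $0\le k\le K$, define the wall

$$W_k(x)=\max_{v\in\mathcal B}\Big\{\langle v,x\rangle-\max_{0\le j\le k}\big[\langle\bar u_j,v\rangle+(1-j/K)\varrho(v)\big]\Big\}.$$

This function is nonnegative, convex, polyhedral and 1-Lipschitz. As its subgradient we use the maximizer $v_k(x)$ of least norm.

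Let $\Pi_k$ project onto the orthogonal complement of $u_1,\dots,u_k$. Testing a vector $v$ of length $1/2$ along $\Pi_kx$ gives

$$|\Pi_kx|\le1+2W_k(x). \tag{18}$$

Put $t_0=1$ and $t_j=\langle u_j,x\rangle$. The *pieces* of the group are

$$\phi_j(x)=t_{j-1}-t_j-3\alpha,\qquad1\le j\le K.$$

Assign each of the $BK$ pieces independently to a uniformly random scenario, called its *host*. Let $f_\omega$ be the maximum of the walls $W_K$ of all groups and the pieces hosted by $\omega$. Ties are broken in a fixed order.

We may take $G=\sqrt2$ and $R=2\sqrt{BK}$. Setting $x=\bar u_K$ in every group shows that $f^*=0$.

Each $f_\omega$ is a maximum over one common finite list of affine functions, with the pieces not hosted by $\omega$ shifted down by a large constant. After adding slack variables, it has the form (1b) with $Q=0$ and only $\xi$ random.

*An idealized run.* Keep a counter $k$ for each group, initially zero. Answer a solve at $(x,\omega)$ using, for each group, the wall $W_k$ and only those pieces $\phi_j$ with $j\le k+1$ that $\omega$ hosts. Afterwards, increase the counter if $\omega$ hosts $\phi_{k+1}$. We then say that this piece has been *found*.

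Given the hosts and the history of this run, each $u_j$ with $j>k$ is uniform on the unit sphere in the range of $\Pi_k$. By the standard spherical cap bound, each of the inequalities

$$|\langle u_j,x\rangle|\le\alpha|\Pi_kx|,\qquad|\langle u_j,v_k(x)\rangle|\le\alpha|v_k(x)|\qquad(j>k) \tag{19}$$

fails with probability at most $2\exp(-\alpha^2(n_0-K)/2)\le2N^{-10}$. With probability at least $0.99$, they hold in all groups, at every solve and at the output.

On this event the actual and idealized runs coincide, for two reasons.

First, $\alpha|v|\le\varrho(v)/K$. By (19), the terms with $j>k$ therefore do not change the inner maximum at $v=v_k(x)$. At any other $v$ they can only lower the objective. Hence $W_K(x)=W_k(x)$ and $v_K(x)=v_k(x)$.

Second, for $j\ge k+2$, inequalities (18) and (19) give

$$\phi_j(x)\le2\alpha(1+2W_k(x))-3\alpha<W_k(x).$$

These pieces therefore do not affect the answer.

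*Progress is slow.* In the idealized run, the wait for a piece is the number of solves from the finding of its predecessor until it is itself found. For the first piece, we count from the start. Call a wait short if it is at most $N/8$.

Until a piece is found, the run agrees with the run in which that piece has no host. The latter run is independent of the host. Thus each wait is short with probability at most $1/8$.

If all $K$ pieces of a group are found within $NK/16$ solves, at least $K/2$ of its waits are short. By Markov's inequality, this has probability at most $1/4$. By a second application, with probability at least $1/2$, at least half of the groups end with $k<K$.

*The error.* Consider the output $\hat x$ in such a group, and assume (19). If $W_K(\hat x)<1/2$, then (18) and (19) give $t_K\le2\alpha$, and so

$$\sum_j\phi_j(\hat x)=\tfrac34-t_K\ge\tfrac12.$$

In either case, $\sum_j\max\{W_K(\hat x),\phi_j(\hat x)\}\ge1/2$.

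All hosts are distinct except with probability at most $(BK)^2/N\le0.01$. Therefore, with probability at least $0.48$,

$$f(\hat x)\ge\frac B{4N}\ge\frac{GR}{12N}\sqrt{\frac BK}.$$

Since $B\ge n/(2n_0)$, the theorem follows. □

**Proof of Corollary 4.2.** Write $\Lambda=GR\sqrt n/(N\varepsilon)$. The claimed bound is $\widetilde\Theta(N(1+\Lambda^{2/3}))$.

For the upper bound, apply Theorem 3.4 with

$$K=\max\{2,\lceil(C_1\Lambda\ln N)^{2/3}\rceil\}.$$

The lower limit on $\varepsilon$ ensures that $K\le2\sqrt n$.

For the lower bound, $\Omega(N)$ solves are necessary by the classical example $f_\omega(x)=\pm Gx_1$ with independent random signs (see [20, Section 5.1]). A small enough constant fraction of the signs predicts the sign of their sum with probability only slightly above $1/2$. With probability close to one, the sum has magnitude at least a small constant times $\sqrt N$. The resulting error exceeds $\varepsilon$ when $c_2$ is small.

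Now take

$$K=\Big\lfloor\min\Big\{c_1\sqrt{n/\ln N},\ \big(c_1\Lambda/(2\sqrt{\ln N})\big)^{2/3}\Big\}\Big\rfloor.$$

Since $\Lambda^{2/3}=O(\sqrt n)$, we have $\Lambda^{2/3}=\widetilde O(K+1)$. If $K=0$, the bound $\Omega(N)$ suffices. Otherwise Theorem 4.1 shows that more than $NK/16$ solves are needed. □

## References

[1] Z. Allen-Zhu, *Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization*, in ICML, 2018.

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM Journal on Imaging Sciences, 2 (2009), pp. 183–202.

[3] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, Journal of Functional Analysis, 22 (1976), pp. 366–389.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, in NeurIPS, 2019.

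[5] D. Carmon, R. Livni, and A. Yehudayoff, *The sample complexity of ERMs in stochastic convex optimization*, arXiv:2311.05398, 2023.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[7] N. Fadavi and H. Gangammanavar, *Active set-based inexact proximal bundle algorithm for stochastic quadratic programming*, preprint, 2024.

[8] J. L. Higle and S. Sen, *Finite master programs in regularized stochastic decomposition*, Mathematical Programming, 67 (1994), pp. 143–168.

[9] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, in NIPS, 2013.

[10] A. T. Kalai and S. Vempala, *Simulated annealing for convex optimization*, Mathematics of Operations Research, 31 (2006), pp. 253–266.

[11] R. Kannan, L. Lovász, and M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete & Computational Geometry, 13 (1995), pp. 541–559.

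[12] L. Lei and M. I. Jordan, *Less than a single pass: Stochastically controlled stochastic gradient*, in AISTATS, 2017.

[13] L. Lovász and S. Vempala, *Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization*, in FOCS, 2006.

[14] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures & Algorithms, 30 (2007), pp. 307–358.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] W. Oliveira, C. Sagastizábal, and S. Scheimberg, *Inexact bundle methods for two-stage stochastic programming*, SIAM Journal on Optimization, 21 (2011), pp. 517–544.

[17] A. Ruszczyński, *A regularized decomposition method for minimizing a sum of polyhedral functions*, Mathematical Programming, 35 (1986), pp. 309–333.

[18] S. Sakaue, *Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization*, arXiv:2611.27572, 2026.

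[19] R. M. Van Slyke and R. Wets, *L-shaped linear programs with applications to optimal control and stochastic programming*, SIAM Journal on Applied Mathematics, 17 (1969), pp. 638–663.

[20] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in NIPS, 2016; arXiv:1605.08003.
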